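\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\vol}{\mathrm{vol}}

\title{The Difficulty of Recourse in Top-$N$ Recommendation:\\ A Sharp Law without Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who wants different recommendations has to change some ratings, and the size of that change measures how much control the user has. Dean, Rich, and Recht bounded its average over items, the difficulty of recourse, for linear recommenders in which ratings are real-valued and every reachable item satisfies an alignment condition. We replace their bound with a formula that needs no alignment. When $N$ of $m$ items are shown, the formula is a ridge-regularized norm of the current scores, tuned to $2\log(m/N)$ effective degrees of freedom. For Gaussian catalogs, under a mild spectral condition, it equals the difficulty up to a factor $1+o(1)$. For all log-concave catalogs, it gives upper and lower bounds with logarithmic losses. We also find a sharp threshold for recourse with bounded or discrete ratings in Gaussian catalogs. The formula comes from an estimate valid for every fixed catalog, which yields an audit whose cost bounds are never worse than the earlier ones.
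\end{abstract}

\section{Introduction}

Much of what people watch, read, and hear is selected for them by a ranking model. Ratings are the data from which such a model learns, and they are also the controls by which a person can signal that their interests have moved. Whether these controls work depends both on what can be reached and on the effort it takes. An item that appears only after a user rewrites their whole history is, for practical purposes, hidden.

Dean, Rich, and Recht~\cite{drr} made this effort precise. They defined the \emph{difficulty of recourse} as the smallest change of ratings that gets an item recommended, averaged over the items that can be reached. Their main theorem bounds it by the average distance between the user and the items in latent space, divided by the smallest nonzero singular value of the user's control matrix. The theorem assumes that one prescribed action succeeds for each reachable item, a condition called \emph{alignment}.

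This leaves several questions open. What does recourse cost when the prescribed action fails? When it succeeds, is it anywhere near the cheapest? And what can a user do with five stars in place of the real line?

\paragraph{Contributions}
We introduce an explicit increasing function $\Psi$, computed from the user's current factor, their control matrix, and the covariance of the catalog. In Section~\ref{sec:fixed} we show that in \emph{every} catalog, a budget of $\Psi(n)$ lifts an item to $\sqrt n\pm2$ standard deviations above the mean score, in root mean square over items. This gives a model audit. In Section~\ref{sec:random} we prove our main result: for Gaussian catalogs whose spectrum does not collapse,
\[
\text{difficulty of recourse}=(1+o(1))\,\Psi\big(2\log(m/N)\big).
\]
The bound of~\cite{drr} can exceed this value by an unbounded factor, even when alignment holds and the control matrix is perfectly conditioned. We then treat arbitrary rating scales and arbitrary log-concave catalogs. Full statements and proofs are in Appendix~\ref{sec:app}.

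\subsection{Related Work}

Recourse was studied for binary linear classifiers by Ustun, Spangher, and Liu~\cite{ustun} and carried to recommendation in~\cite{drr}. Curmei, Dean, and Recht~\cite{curmei} extended reachability to soft-max policies, and showed that one extra latent dimension makes all items reachable when actions are rich enough. Guo et al.~\cite{guo} asked which sets of items can be recommended together. These two papers concern what is attainable, and leave its cost aside. In competitive models of recourse~\cite{yang}, a candidate changes their own features, whereas here one action moves every score. To our knowledge, the theorem of~\cite{drr} is the best previous bound on the difficulty of recourse for top-$N$ linear recommenders, and no matching pair of upper and lower bounds was known.

The feasibility side of our problem is close to the question of whether a new random point lies in the convex hull of a sample. Its thresholds are known for Gaussian and spherical laws~\cite{pivovarov,bonnet}, and are studied for log-concave laws in~\cite{ctv,bgp,pafis}. Our Lemma~\ref{lem:sep} adapts the argument of Brazitikos, Giannopoulos, and Pafis~\cite{bgp}, who combine a bound on the density with Paouris's estimate for the volume of centroid bodies~\cite{paouris}. We need separation by a margin at every scale of the spectrum, and we take the density bound from the slicing theorem of Klartag and Lehec~\cite{kl}.

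We borrow several other ideas. Ridge leverage scores and effective degrees of freedom come from regression~\cite{alaoui}, and the equation that fixes our ridge parameter also appears in the analysis of minimum-norm interpolation~\cite{hastie}, with the sample size in place of $2\log(m/N)$. Result~\ref{res:standing} is a budgeted version of the classical fact that the largest standardized score of a point is its Mahalanobis distance. Locating a phase transition by a Gaussian width follows Gordon~\cite{gordon85,gordon88} and Amelunxen et al.~\cite{almt}. Square-root laws for perturbations confined to a subspace appear in adversarial robustness~\cite{fawzi}, where the goal is to leave the current class.

\section{Problem Setting}\label{sec:setting}

We use the linear preference model of~\cite{drr}, with bias terms, and fix one user. There are $m$ candidate items, which we call the \emph{catalog}. Item $j$ has a factor $q_j\in\R^d$ and a bias $b_j\in\R$. The user controls the ratings of $k$ other items. An \emph{action} $x\in\R^k$ is the change in these ratings from their reference values, which are the existing ratings for history edits and the predicted ratings for reactions. The action moves the user's factor from $p$ to $p+Bx$, where $B$ is the \emph{control matrix}. Up to a term common to all items, the scores become
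\[
\widehat r_j(x)=q_j^\top(p+Bx)+b_j .
\]
For $1\le N<m$, item $i$ is \emph{recommended} if fewer than $N$ other items have a score of at least $\widehat r_i(x)$. Ratings are real-valued except where we specify a set of allowed actions.

\begin{definition}
The \emph{cost} of item $i$ is $\cost_i=\inf\{\|x\|: i\text{ is recommended under }x\}$. The item is \emph{reachable} if its cost is finite. The \emph{difficulty of recourse} $D$ is the average cost over the set $\Omega_r$ of reachable items.
\end{definition}

Vector norms are Euclidean, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Throughout,
\[
L=\log(m/N),\qquad \kappa=\sqrt{2L}.
\]

\subsection{The Aligned Bound}

Call item $i$ \emph{aligned} if it is recommended under the action $y_i=B^\dagger(q_i-p)$. The main theorem of~\cite{drr} (their Result~3 and its version with biases) states that if all reachable items are aligned, then
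\begin{equation}\label{eq:drr}
D\le\|B^\dagger\|\cdot\frac1{|\Omega_r|}\sum_{i\in\Omega_r}\|q_i-p\| .
\end{equation}
An elementary observation already shows slack in this bound, since the user can stop partway to $y_i$. Let $\Delta_i=\max_j\widehat r_j(0)-\widehat r_i(0)$ be the current deficit of item $i$. Let $\delta_i>0$ be its lead over its $N$th best competitor under $y_i$.

\begin{result}\label{res:aligned}
Every aligned item satisfies $\cost_i\le\frac{\Delta_i}{\Delta_i+\delta_i}\|y_i\|$. Hence each term of~\eqref{eq:drr} may be multiplied by $\Delta_i/(\Delta_i+\delta_i)<1$.
\end{result}

Alignment cannot simply be deleted. Take $d=k=N=1$, $B=1$, $p=0$, and three items with $(q,b)$ equal to $(-1,0)$, $(1,1)$, and $(1+\epsilon,0)$. The last item costs $1/\epsilon$. Thus no finite continuous function of the model parameters bounds $D$ for all catalogs. For this reason we first study a smoother goal than rank, for which no assumption is needed, and then return to rank for random catalogs.

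\subsection{Effective Degrees of Freedom}

Let $\mu$ and $\Sigma$ be the mean and covariance of the vectors $(q_j,b_j)\in\R^{d+1}$. They are taken over the $m$ items for a fixed catalog, and over the underlying law for a random one. Write $\Sigma=RR^\top$ with $R$ of full column rank, and define $g_j$, $v$, and $M$ by
\[
\begin{bmatrix}q_j\\ b_j\end{bmatrix}=\mu+Rg_j,\qquad
v=R^\top\begin{bmatrix}p\\ 1\end{bmatrix},\qquad
M=R^\top\begin{bmatrix}B\\ 0\end{bmatrix}.
\]
The vectors $g_j$ are \emph{isotropic}: they have mean zero and identity covariance. Up to a common term, the scores are $g_j^\top w(x)$, where
\[
w(x)=v+Mx .
\]
Thus $\|v\|$ is the standard deviation of the current scores, which we assume is nonzero. Let $\sigma_1\ge\dots\ge\sigma_\rho>0$ be the nonzero singular values of $M$, and let
\[
\df(\gamma)=\sum_{l=1}^\rho\frac{\sigma_l^2}{\sigma_l^2+\gamma},\qquad\gamma>0 .
\]

\begin{definition}
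For real $0<n<\rho$, let $\gamma(n)$ be the unique solution of $\df(\gamma)=n$. The \emph{budget for $n$ degrees of freedom} is
\[
\Psi(n)=\sqrt{v^\top\big(MM^\top+\gamma(n)I\big)^{-1}v}\;.
\]
For $n\ge\rho$ we set $\Psi(n)=\infty$.
\end{definition}

The function $\Psi$ is nondecreasing. Whenever a value $0<n<\rho$ is fixed, we write $\gamma=\gamma(n)$ and
\begin{equation}\label{eq:ridge}
A=M^\top M+\gamma I,\quad H=MA^{-1}M^\top,\quad x_0=-A^{-1}M^\top v,\quad w_0=w(x_0).
\end{equation}
Then $\operatorname{tr}H=n$, and $I-H=\gamma(MM^\top+\gamma I)^{-1}$ is positive definite. In particular $w_0=(I-H)v$ is nonzero, and we put $\widehat w_0=w_0/\|w_0\|$.

\section{Cost and Standing}\label{sec:fixed}

In this section the catalog is fixed and arbitrary. The \emph{standing} of item $i$ under an action $x$ is $g_i^\top w(x)/\|w(x)\|$, the number of standard deviations by which its score exceeds the mean. Let $z_i(n)$ be the best standing that item $i$ can attain with $\|x\|\le\Psi(n)$.

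\begin{result}\label{res:standing}
For every catalog, every item $i$, and every $0<n<\rho$,
\[
\Big|z_i(n)-\sqrt{g_i^\top Hg_i}\Big|\le2\,|g_i^\top\widehat w_0| .
\]
Consequently, the root mean square of $z_i(n)$ over the catalog is within $2$ of $\sqrt n$.
\end{result}

The quantity $g_i^\top Hg_i$ is a ridge leverage score. Items with high leverage are the ones a user can promote cheaply. Since the average leverage is exactly $n$, no arrangement of a catalog with a given covariance can raise it for all items at once. Theorem~\ref{thm:fixed} records the upper and lower bounds on top-$N$ cost that follow.

\subsection{Model Audit}

The proof identifies a nearly optimal action for each item:
\begin{equation}\label{eq:action}
x_i(n)=x_0+\beta A^{-1}M^\top g_i,\qquad\text{with $\beta>0$ chosen so that }\|x_i(n)\|=\Psi(n).
\end{equation}
If $M^\top g_i=0$ we take $x_i(n)=x_0$. The first term flattens the user's current preferences in the directions where this is cheap, and the second promotes the target. Finding $\beta$ only requires solving a quadratic equation.

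\begin{algorithm}[h]
\KwResult{Certified upper bounds $t_i\ge\cost_i$}
set $t_i$ to the bound of Result~\ref{res:aligned} if $i$ is aligned, and to $\infty$ otherwise\;
\For{$n$ in a finite grid in $(0,\rho)$, and $i\in\{1,\dots,m\}$}{
 \If{$i$ is recommended under $x_i(n)$}{$t_i\leftarrow\min\{t_i,\Psi(n)\}$\;}
}
\caption{Cost Audit}\label{alg:audit}
\end{algorithm}

Algorithm~\ref{alg:audit} tests these actions. Each test scores the catalog once, as the alignment test does. Every finite output is backed by an action that has been checked, so the audit is valid for any trained model. It certifies every item that the alignment test certifies, at a cost no larger than the corresponding term of~\eqref{eq:drr}.

\section{Difficulty of Recourse for Top-$N$}\label{sec:random}

We now take the item vectors to be independent samples from one law, with $p$ and $B$ fixed. We call the catalog \emph{Gaussian} or \emph{log-concave} according to this law. Any mean and covariance are allowed, so biases may be correlated with factors. The Gaussian case includes the prior of probabilistic matrix factorization~\cite{pmf}.

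\subsection{Gaussian Catalogs}

Under a fixed action, the $N$th best standing in a Gaussian catalog is about $\kappa$. Together with Result~\ref{res:standing}, this suggests a cost of $\Psi(\kappa^2)=\Psi(2L)$. However, the cheapest action may depend on the whole catalog, and could push down the particular competitors that are in the way. We prove that this does not help to first order, whatever the latent dimension.

\begin{result}\label{res:gauss}
In a Gaussian catalog, for every item $i$ and every $0\le t<\kappa-3$, with probability at least $1-Ce^{-t^2/8}$,
\[
\Psi\big((\kappa-3-t)^2\big)\le\cost_i\le\Psi\big((\kappa+3+t)^2\big).
\]
Suppose further that $m\to\infty$ with $N\le\sqrt m$, and that for a fixed $K$,
\begin{equation}\label{eq:regular}
\rho>36\log m\qquad\text{and}\qquad\gamma(2L)\le K\,\gamma(36\log m).
\end{equation}
Then all items are reachable with probability tending to one, and $D/\Psi(2L)\to1$ in probability.
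\end{result}

Condition~\eqref{eq:regular} says that the spectrum does not collapse between two indices of order $\log m$. By Proposition~\ref{prop:spectra}, it holds for flat and power-law spectra of rank at least $72\log m$. It also holds when control is \emph{diffuse}, meaning that $\|M\|_F^2/(\sigma_1^2\log m)\to\infty$. In that case the formula simplifies to
\begin{equation}\label{eq:diffuse}
D=(1+o(1))\sqrt{2\log(m/N)}\;\frac{\|v\|}{\|M\|_F}.
\end{equation}
Difficulty is then governed by the total strength of the user's controls, while~\eqref{eq:drr} charges for the weakest one. The gap persists when all controls are equally strong. In Example~\ref{ex:gap}, every item is aligned and $B$ is perfectly conditioned, yet~\eqref{eq:drr} is too large by a factor of at least $c\sqrt{\rho/L}$.

\subsection{Bounded and Discrete Ratings}

Let $\calA\subseteq\R^k$ be any set of allowed actions on which $w$ is not identically zero. It may encode a star scale, a limit on the number of changed ratings, or a budget for any other cost function. Define its \emph{width} as
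\[
\omega(\calA)=\E\sup_{x\in\calA,\;w(x)\ne0}\frac{g^\top w(x)}{\|w(x)\|},\qquad g\sim\mathcal N(0,I).
\]

\begin{result}\label{res:width}
In a Gaussian catalog, the expected fraction of items that can be reached with actions in $\calA$ is at least $1-3e^{-t^2/8}$ if $\omega(\calA)\ge\kappa+t$, and at most $Ce^{-t^2/8}$ if $\omega(\calA)\le\kappa-t$. Here $t\ge0$ is arbitrary.
\end{result}

The amount of recourse therefore passes from nearly none to nearly all within a window of constant size. For instance, suppose that ratings lie on a scale of length $\Lambda$ and can move the scores only slightly. Example~\ref{ex:stars} shows that the transition occurs at
\begin{equation}\label{eq:stars}
\Lambda\sum_{l=1}^k\|M_l\|=2\sqrt{\pi L}\,\|v\|,
\end{equation}
where $M_l$ are the columns of $M$. The threshold is the same for a continuous slider and for two buttons at its endpoints.

\subsection{Log-Concave Catalogs}

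The same function controls difficulty for all log-concave laws. These include skewed laws, nonnegative factors with exponential tails, and uniform laws on convex bodies.

\begin{result}\label{res:logconcave}
Consider a log-concave catalog, and let $n\ge1$ satisfy $n\log(2n)\le cL$. With probability at least $1-2/m$, every item costs at most $C\sqrt{\log m}\,\Psi(C\log m)$, and at least half of the items cost at least $c\,n^{-3/2}\Psi(n)$. If $\rho>C\log m$, then on this event all items are reachable and
\[
\tfrac c2\,n^{-3/2}\,\Psi(n)\le D\le C\sqrt{\log m}\;\Psi(C\log m).
\]
\end{result}

For diffuse control, the choice $n=1$ places $D$ between $c\|v\|/\|M\|_F$ and $C\log m\cdot\|v\|/\|M\|_F$. Example~\ref{ex:sharp} shows that the factor $\sqrt{\log m}$ and the range of $n$ are both optimal up to constants.

\subsection{Reactions and User Cold-Start}

The results above apply directly when the rated items and their ratings are independent of the candidates. Reactions to a top-$N$ list need one more step, because the list is selected from the unseen items. Given that list, the remaining items follow the original law restricted to a halfspace. This restriction preserves log-concavity and removes little mass, and Proposition~\ref{prop:react} shows that our results still apply.

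For a new user, Result~\ref{res:gauss} indicates how large an onboarding set must be. In a Gaussian catalog with $L$ large, most items are unreachable when $\rho\le(2-\epsilon)L$, and most are reachable when $\rho\ge(2+\epsilon)L$, however large $d$ is. Among sets above this threshold, $\Psi(2L)$ is a criterion for comparison that can replace $\|B^\dagger\|$.

\section{Discussion}

The effort needed to steer a linear recommender is described by a single curve $\Psi$. This curve gives the cost of raising standing in any catalog, and in Gaussian catalogs the length of the recommended list determines where to read it.

Some limits should be kept in mind. The sharp formula is asymptotic in $\log(m/N)$, and we have not optimized constants. Trained factors are not independent samples and may have heavy tails. We have not tested the formula on trained models, for which Result~\ref{res:standing} and Algorithm~\ref{alg:audit} are the applicable guarantees. For log-concave catalogs, our upper bound needs real-valued ratings, and we do not know the best factor in the lower bound. Extending the analysis to several rounds, with item factors that are retrained in between, also remains open.

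\appendix
\section{Full Results}\label{sec:app}

\subsection{Arbitrary Catalogs}

\begin{proof}[Proof of Result~\ref{res:aligned}]
All but at most $N-1$ competitors $j$ satisfy $\widehat r_i(y_i)-\widehat r_j(y_i)\ge\delta_i$. Scores are affine in the action, so for these $j$ and $0\le\theta\le1$,
\[
\widehat r_i(\theta y_i)-\widehat r_j(\theta y_i)\ge\theta\delta_i-(1-\theta)\Delta_i .
\]
The right side is positive once $\theta>\Delta_i/(\Delta_i+\delta_i)$. Finally, $\|y_i\|\le\|B^\dagger\|\,\|q_i-p\|$.
\end{proof}

Fix $0<n<\rho$, recall~\eqref{eq:ridge}, and write $\|y\|_A^2=y^\top Ay$. Since $v^\top(I-H)v=\gamma\Psi(n)^2$, completing the square gives
\begin{equation}\label{eq:square}
\|w(x)\|^2+\gamma\|x\|^2=\|x-x_0\|_A^2+\gamma\Psi(n)^2\qquad\text{for all }x .
\end{equation}
In particular,
\begin{equation}\label{eq:var}
\Psi(n)^2=\min_x\Big(\|x\|^2+\frac{\|w(x)\|^2}{\gamma}\Big)=\|x_0\|^2+\frac{\|w_0\|^2}{\gamma}.
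\end{equation}

\begin{lemma}\label{lem:standing}
If $\|x\|\le\Psi(n)$, then $w(x)\ne0$. For every vector $g$,
\[
\Big|\max_{\|x\|\le\Psi(n)}\frac{g^\top w(x)}{\|w(x)\|}-\sqrt{g^\top Hg}\Big|\le2\,|g^\top\widehat w_0| .
\]
\end{lemma}

\begin{proof}
Let $\|x\|\le\Psi(n)$ and $w=w(x)$. By~\eqref{eq:square}, $\|x-x_0\|_A\le\|w\|$, with equality when $\|x\|=\Psi(n)$. Hence
\[
\|w-w_0\|=\|M(x-x_0)\|\le\|x-x_0\|_A\le\|w\|,
\]
so $\|w\|\ge\|w_0\|/2>0$. Now write
\[
\frac{g^\top w}{\|w\|}=\frac{g^\top w_0}{\|w\|}+\frac{g^\top M(x-x_0)}{\|w\|}.
\]
The first term has absolute value at most $2|g^\top\widehat w_0|$. By Cauchy--Schwarz, $g^\top M(x-x_0)\le\sqrt{g^\top Hg}\,\|x-x_0\|_A$, so the second term is at most $\sqrt{g^\top Hg}$.

It remains to find an $x$ for which the second term equals $\sqrt{g^\top Hg}$. If $M^\top g=0$, then $x=x_0$ works. Otherwise, since $\|x_0\|<\Psi(n)$ by~\eqref{eq:var}, there is $\beta>0$ such that $x=x_0+\beta A^{-1}M^\top g$ has norm $\Psi(n)$. For this action, $g^\top M(x-x_0)=\beta g^\top Hg$ and $\|w\|=\|x-x_0\|_A=\beta\sqrt{g^\top Hg}$.
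\end{proof}

\begin{theorem}[Result~\ref{res:standing} with top-$N$ bounds]\label{thm:fixed}
For every fixed catalog and $0<n<\rho$, the conclusions of Result~\ref{res:standing} hold. Moreover:
\begin{enumerate}
\item[(a)] If $\sqrt{g_i^\top Hg_i}-2|g_i^\top\widehat w_0|\ge\sqrt{m/N}$, then $\cost_i\le\Psi(n)$.
\item[(b)] If every action of norm at most $\Psi(n)$ leaves at least $N$ items with standing at least $\zeta>0$, then the fraction of items with $\cost_i<\Psi(n)$ is at most $(\sqrt n+2)^2/\zeta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound on $z_i(n)$ is Lemma~\ref{lem:standing}. By isotropy, $\frac1m\sum_ig_i^\top Hg_i=n$ and $\frac1m\sum_i(g_i^\top\widehat w_0)^2=1$. The triangle inequality in $\R^m$ then gives the claim about the root mean square.

Under any action with $w(x)\neq0$, the squared standings sum to $m$. So at most $N$ items have standing at least $\sqrt{m/N}$, and each of them is recommended. This proves (a). In (b), an item recommended within the budget must have $z_i(n)\ge\zeta$, and the claim follows from Markov's inequality for $z_i(n)^2$.
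\end{proof}

\subsection{Gaussian Catalogs}

To cover reactions we allow a slightly larger class. In a \emph{censored Gaussian} catalog, the $g_j$ are independent standard Gaussian vectors, each conditioned to avoid a fixed set of Gaussian measure at most $LN/m$. Here $v$ and $M$ are defined from the uncensored law. Since $LN/m=Le^{-L}\le1/e$, any event concerning one $g_j$ has at most twice its Gaussian probability.

For a nonempty set $U$ of unit vectors, write $\omega(U)=\E\sup_{u\in U}g^\top u$ with $g$ standard Gaussian. We use two standard facts.
\begin{enumerate}
\item[(G1)] If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le1$, and each of $\Prob(F\ge\E F+t)$ and $\Prob(F\le\E F-t)$ is at most $e^{-t^2/2}$ for $t\ge0$~\cite{blm}.
\item[(G2)] If $G$ has independent standard Gaussian entries and $U,V$ are nonempty sets of unit vectors, then~\cite{gordon85,gordon88}
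\[
\E\inf_{u\in U}\sup_{y\in V}y^\top Gu\ge\omega(V)-\omega(U),\qquad
\E\sup_{u\in U}\sup_{y\in V}y^\top Gu\le\omega(V)+\omega(U).
\]
\end{enumerate}

The next lemma shows that a set of actions of small width cannot lower the cutoff for recommendation by more than a constant.

\begin{lemma}\label{lem:cutoff}
There is a universal $L_0\ge1$ such that the following holds for $L\ge L_0$. Let $a=\lceil8LN\rceil$, let $G$ be a standard Gaussian matrix with $m$ rows, and let $\omega(U)\le\kappa$. With probability at least $1-2e^{-L}$, for every $u\in U$, at least $a$ entries of $Gu$ are at least $\kappa-5$.
\end{lemma}

\begin{proof}
Let $\xi$ be the $2a$th largest of $m$ independent standard Gaussians. The number of these variables above $\kappa-1$ is binomial. Integrating the density over $[\kappa-1,\kappa-\frac12]$ shows that its mean is at least
\[
\frac{m}{2\sqrt{2\pi}}\,e^{-(\kappa-1/2)^2/2}\ge\frac N6\,e^{\kappa/2}\ge4a,
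\]
provided $L_0$ is large. In particular $4a\le m$, so $\xi$ is well defined. By Chebyshev's inequality, $\Prob(\xi<\kappa-1)\le1/a<1/2$. Order statistics are $1$-Lipschitz, so by (G1) the mean and median of $\xi$ differ by at most $1$. Thus $\E\xi\ge\kappa-2$.

Let $S_s(u)$ be the sum of the $s$ largest entries of $Gu$. Its mean $\bar S_s$ does not depend on the unit vector $u$. If $V_s$ is the set of normalized indicator vectors of $s$-element subsets of $\{1,\dots,m\}$, then $S_s(u)=\sqrt s\,\sup_{y\in V_s}y^\top Gu$ and $\omega(V_s)=\bar S_s/\sqrt s$. Both random variables in (G2) are $1$-Lipschitz functions of $G$. Applying (G1) with $t=\kappa$, we find that with probability at least $1-2e^{-L}$, every $u\in U$ satisfies
\[
S_{2a}(u)\ge\bar S_{2a}-2\kappa\sqrt{2a},\qquad S_a(u)\le\bar S_a+2\kappa\sqrt a .
\]
We have $\bar S_{2a}-\bar S_a\ge a\,\E\xi$ and $\kappa/\sqrt a\le1/2$. Therefore the $a$th largest entry of $Gu$ is at least
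\[
\frac{S_{2a}(u)-S_a(u)}{a}\ge\E\xi-\frac{2(1+\sqrt2)\kappa}{\sqrt a}\ge\kappa-5 .\qedhere
\]
\end{proof}

\begin{theorem}[Result~\ref{res:width} with censoring]\label{thm:width}
Consider a censored Gaussian catalog, an item $i$, and $t\ge0$. The probability that some action in $\calA$ gets $i$ recommended is at least $1-3e^{-t^2/8}$ if $\omega(\calA)\ge\kappa+t$, and at most $Ce^{-t^2/8}$ if $\omega(\calA)\le\kappa-t$.
\end{theorem}

\begin{proof}
An action with $w(x)=0$ ties all items and recommends none. So it suffices to consider $U=\{w(x)/\|w(x)\|:x\in\calA,\ w(x)\ne0\}$, for which $\omega(U)=\omega(\calA)$. Being recommended is an open condition on $u$, so we may replace $U$ by a countable dense subset. Let $F(g)=\sup_{u\in U}g^\top u$, a $1$-Lipschitz function.

Suppose $\omega(U)\ge\kappa+t$. By (G1), $F(g_i)>\kappa+t/2$ except with probability $2e^{-t^2/8}$. In that case let $u$ be the first element of $U$ with $g_i^\top u>\kappa+t/2$. This choice depends only on $g_i$. Conditionally on $g_i$, each competitor satisfies
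\[
\Prob(g_j^\top u\ge\kappa+t/2)\le2\cdot\tfrac12e^{-(\kappa+t/2)^2/2}\le\frac Nm\,e^{-t^2/8}.
\]
By Markov's inequality, $N$ or more competitors reach this level with probability at most $e^{-t^2/8}$. This proves the first claim.

Now suppose $\omega(U)\le\kappa-t$. Widths are nonnegative, so $t\le\kappa$. If $L<L_0$, then $t$ is bounded and the claim holds for large $C$. Otherwise, generate the catalog by drawing a standard Gaussian matrix $G$ and resampling each row that falls in the excluded set. The number of resampled rows is binomial with mean at most $LN$. By Chernoff's bound, it exceeds $6LN$ with probability at most $2^{-6LN}\le e^{-L}$.

By Lemma~\ref{lem:cutoff}, except with total probability $3e^{-L}$, every $u\in U$ leaves at least $a-6LN-1\ge N$ competitors of $i$ with $g_j^\top u\ge\kappa-5$. Item $i$ can then be recommended only if $F(g_i)>\kappa-5\ge\omega(U)+t-5$. By (G1), the probability of reaching $i$ is at most
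\[
3e^{-L}+2e^{-\max(t-5,0)^2/2}\le Ce^{-t^2/8},
\]
where we used $L=\kappa^2/2\ge t^2/2$.
\end{proof}

\begin{theorem}[Result~\ref{res:gauss} with censoring]\label{thm:gauss}
In a censored Gaussian catalog, every item $i$ satisfies
\begin{align}
\Prob\big(\cost_i>\Psi((\kappa+3+t)^2)\big)&\le3e^{-t^2/8}&&\text{for }t\ge0,\label{eq:up}\\
\Prob\big(\cost_i<\Psi((\kappa-3-t)^2)\big)&\le Ce^{-t^2/8}&&\text{for }0\le t<\kappa-3.\label{eq:low}
\end{align}
Along any sequence of models with $m\to\infty$, $N\le\sqrt m$, and~\eqref{eq:regular} for a fixed $K$, all items are reachable with probability tending to one, and $D/\Psi(2L)\to1$ in probability.
\end{theorem}

\begin{proof}
Let $\calA_n=\{x:\|x\|\le\Psi(n)\}$, and suppose first that $n<\rho$. The function $\sqrt{g^\top Hg}$ is $1$-Lipschitz and has second moment $n$, so by (G1) its mean lies in $[\sqrt n-1,\sqrt n]$. Taking expectations in Lemma~\ref{lem:standing} gives
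\[
|\omega(\calA_n)-\sqrt n|\le3 .
\]
If $n\ge\rho$, then $\calA_n=\R^k$. All vectors $w(x)$ lie in a subspace of dimension at most $\rho+1$, so $\omega(\calA_n)\le\sqrt{\rho+1}\le\sqrt n+3$ in this case too.

An item reached by $\calA_n$ has cost at most $\Psi(n)$, and an item of cost less than $\Psi(n)$ is reached by $\calA_n$. Theorem~\ref{thm:width} now gives~\eqref{eq:low}. It also gives~\eqref{eq:up}, which is trivial when the budget is infinite.

For the limit statement, apply~\eqref{eq:up} with $t=4\sqrt{\log m}$. For large $m$ we have $\kappa+3+t\le6\sqrt{\log m}$. By a union bound, with probability at least $1-3/m$ every item costs at most $\Psi(36\log m)$, which is finite.

Next we compare nearby budgets. Let $\tau(n)=1/\gamma(n)$. This is the inverse of the increasing concave function $\tau\mapsto\sum_l\sigma_l^2\tau/(1+\sigma_l^2\tau)$, so it is increasing and convex. Since $\Psi^2/\tau=v^\top(I+\tau MM^\top)^{-1}v$ is nonincreasing in $\tau$,
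\begin{equation}\label{eq:ratio}
1\le\frac{\Psi(n_2)^2}{\Psi(n_1)^2}\le\frac{\tau(n_2)}{\tau(n_1)}\qquad\text{for }0<n_1\le n_2<\rho .
\end{equation}
Put $n=2L$. By~\eqref{eq:regular}, $\Psi(36\log m)\le\sqrt K\,\Psi(n)$ and $\tau(2n)\le K\tau(n)$. Convexity then gives $|\tau((1\pm\epsilon)n)-\tau(n)|\le\epsilon K\tau(n)$ for $0<\epsilon<1$. With~\eqref{eq:ratio}, this shows that $\Psi((1+o(1))n)=(1+o(1))\Psi(n)$.

Finally, apply~\eqref{eq:up} and~\eqref{eq:low} with $t=\sqrt\kappa$, which tends to infinity. By Markov's inequality, with probability tending to one, all but an $o(1)$ fraction of items cost $(1+o(1))\Psi(n)$. The other items have costs in $[0,\sqrt K\,\Psi(n)]$. Hence the average is $(1+o(1))\Psi(n)$.
\end{proof}

\begin{proposition}\label{prop:spectra}
Let $N\le\sqrt m$ and $m\to\infty$.
\begin{enumerate}
\item[(a)] If control is diffuse, then~\eqref{eq:regular} holds for large $m$. Also $\Psi(n)=(1+o(1))\sqrt n\,\|v\|/\|M\|_F$ for $n=O(\log m)$, which gives~\eqref{eq:diffuse}.
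\item[(b)] If $\rho\ge72\log m$ and $\sigma_{\lceil L\rceil}\le K_1\sigma_{\lceil72\log m\rceil}$, then~\eqref{eq:regular} holds with $K=72(1+K_1^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $36\log m\le72L$. For (a), we have $\rho\ge\|M\|_F^2/\sigma_1^2$, and the definitions give
\[
\frac{\|M\|_F^2}n-\sigma_1^2\le\gamma(n)\le\frac{\|M\|_F^2}n,\qquad
\frac{\|v\|^2}{\gamma(n)+\sigma_1^2}\le\Psi(n)^2\le\frac{\|v\|^2}{\gamma(n)} .
\]
Both claims follow, because $\sigma_1^2=o(\|M\|_F^2/n)$.

For (b), let $\gamma=\gamma(36\log m)$. Since $\df(\sigma_l^2)\ge l/2$ for every $l\le\rho$, we have $\gamma\ge\sigma^2_{\lceil72\log m\rceil}$. So for $l\ge L$ we have $\sigma_l^2\le K_1^2\gamma$, and hence $\sigma_l^2/\gamma\le(1+K_1^2)\sigma_l^2/(\sigma_l^2+\gamma)$. It follows that
\[
\df(K\gamma)\le L+\sum_{l\ge L}\frac{\sigma_l^2}{K\gamma}\le L+\frac{1+K_1^2}{K}\cdot36\log m\le2L,
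\]
which means that $\gamma(2L)\le K\gamma$.
\end{proof}

\subsection{Log-Concave Catalogs}

Let $Y$ be an isotropic log-concave vector in $\R^h$ with density $f$. For $\alpha\ge2$ put $|u|_\alpha=(\E|Y^\top u|^\alpha)^{1/\alpha}$. The \emph{centroid body} $Z_\alpha$ is the convex body with this support function. We write $\ball^h$ for the unit ball, and use the following results.
\begin{enumerate}
\item[(L1)] Orthogonal projections of $Y$ are isotropic and log-concave in their range. If $h=1$, then $f\le1$ and $\Prob(Y\ge0)\ge1/e$~\cite[Section~5]{lv}.
\item[(L2)] (Borell) $|u|_\alpha\le C(\alpha/\alpha')|u|_{\alpha'}$ for $\alpha\ge\alpha'\ge2$~\cite[Theorem~2.4.6]{bgvv}.
\item[(L3)] (Fradelizi) $\sup f\le e^hf(0)$~\cite[Theorem~2.2.2]{bgvv}.
\item[(L4)] (Paouris) $\vol(Z_\alpha)^{1/h}\le C\sqrt{\alpha/h}$ for $2\le\alpha\le h$~\cite[Theorem~5.1.17]{bgvv}.
\item[(L5)] (Klartag and Lehec) $\sup f\le C^h$~\cite{kl}.
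\end{enumerate}

\begin{lemma}\label{lem:sep}
There are universal constants $c_0>0$ and $C_0\ge4$ such that the following holds whenever $\alpha\ge2$ and $h\ge C_0\alpha$. With probability at least $1-e^{-h}$, some unit vector $u$ satisfies $Y^\top u>e^5|u|_\alpha+c_0\sqrt h$.
\end{lemma}

\begin{proof}
By separation, it suffices to show that $Y$ lies in $e^5Z_\alpha+c_0\sqrt h\,\ball^h$ with probability at most $e^{-h}$.

Let $P$ be an orthogonal projection of rank $j\ge1$. Then $PZ_\alpha$ is the centroid body of $PY$. If $j\ge\alpha$, then (L4) gives $\vol_j(PZ_\alpha)\le(C\sqrt\alpha)^j\vol_j(\ball^j)$. If $2\le j<\alpha$, then (L2) with $\alpha'=j$, followed by (L4), gives the bound $(C\alpha/\sqrt j)^j\vol_j(\ball^j)$. For $j=1$, this last bound follows from (L2) with $\alpha'=2$. Since $(\alpha/j)^{j/2}\le e^\alpha$, in all cases
\[
\vol_j(PZ_\alpha)\le e^\alpha(C\sqrt\alpha)^j\,\vol_j(\ball^j).
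\]
The formulas of Steiner and Kubota state that for a convex body $Z$ and $s\ge0$,
\[
\vol(Z+s\ball^h)=\vol(\ball^h)\sum_{j=0}^h\binom hj s^{h-j}\,\E\frac{\vol_j(P_jZ)}{\vol_j(\ball^j)},
\]
where $P_j$ is a uniformly random orthogonal projection of rank $j$, and the ratio is $1$ for $j=0$. Therefore
\[
\vol\big(e^5Z_\alpha+c_0\sqrt h\,\ball^h\big)\le\vol(\ball^h)\,e^\alpha\big(C\sqrt\alpha+c_0\sqrt h\big)^h .
\]
Now use (L5), $\vol(\ball^h)\le(2\pi e/h)^{h/2}$, and $\alpha\le h$. The probability in question is at most $[C_1(\sqrt{\alpha/h}+c_0)]^h$ for a universal $C_1$. Take $c_0=1/(2eC_1)$ and $C_0=\max\{4,c_0^{-2}\}$.
\end{proof}

\begin{theorem}[Upper bound in Result~\ref{res:logconcave}]\label{thm:lcup}
In a log-concave catalog, for every item $i$ and every $\alpha\ge\max\{L,2\}$,
\[
\Prob\big(\cost_i>C\sqrt\alpha\,\Psi(C\alpha)\big)\le e^{-2\alpha}.
\]
\end{theorem}

\begin{proof}
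Let $\ell=\lceil C_0\alpha\rceil$. We take $C$ large enough that $C\alpha\ge2\ell$, so we may assume $2\ell<\rho$. Use the notation~\eqref{eq:ridge} with $n=2\ell$, and let $|\cdot|_\alpha$ refer to the law of the $g_j$.

We first split the spectrum into blocks. Let $I_0=\{1,\dots,\ell\}$, and let $I_s=\{2^{s-1}\ell+1,\dots,2^s\ell\}$ for each $s\ge1$ with $2^s\ell\le\rho$. Put
\[
h_s=|I_s|,\qquad\nu_s=\sigma_{2^s\ell},\qquad T^2=\sum_sh_s\nu_s^2 .
\]
Each index $l$ with $\ell<l\le\rho$ lies in $(2^s\ell,2^{s+1}\ell]$ for some block $s$. This interval contains at most $2h_s$ indices, and each of them has $\sigma_l\le\nu_s$. Hence $2\ell=\df(\gamma)\le\ell+2T^2/\gamma$, that is,
\begin{equation}\label{eq:T}
T^2\ge\ell\gamma/2 .
\end{equation}

Next we build a direction that favors item $i$. Let $E_s$ be the span of the left singular vectors of $M$ indexed by $I_s$. Apply Lemma~\ref{lem:sep} to the projection of $g_i$ on each $E_s$. Except with probability $\sum_se^{-h_s}\le3e^{-\ell}$, there are unit vectors $u_s\in E_s$ with $g_i^\top u_s>e^5|u_s|_\alpha+c_0\sqrt{h_s}$ for all $s$. Choosing them from countable dense sets makes them measurable functions of $g_i$. Let $u=\sum_s\sqrt{h_s}\,\nu_s^2u_s$. The vectors $M^\dagger u_s$ are orthogonal and have norms at most $1/\nu_s$, and $|\cdot|_\alpha$ is a norm. Thus
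\begin{equation}\label{eq:u}
\|M^\dagger u\|\le T,\qquad g_i^\top u>e^5|u|_\alpha+c_0T^2 .
\end{equation}

Consider the action $x=x_0+\beta M^\dagger u$ with $\beta=3e^5|w_0|_\alpha/(c_0T^2)$, for which $w(x)=w_0+\beta u$. Call a competitor $j$ \emph{ordinary} if $|g_j^\top w_0|\le e^5|w_0|_\alpha$ and $|g_j^\top u|\le e^5|u|_\alpha$. Given $g_i$, Markov's inequality shows that a competitor fails to be ordinary with probability at most $2e^{-5\alpha}$. So $N$ or more of them fail with probability at most $2e^{L-5\alpha}\le2e^{-4\alpha}$. Likewise $|g_i^\top w_0|\le e^5|w_0|_\alpha$ except with probability $e^{-5\alpha}$. The total failure probability is at most $6e^{-4\alpha}\le e^{-2\alpha}$.

Outside these events, \eqref{eq:u} shows that every ordinary competitor satisfies
\[
(g_i-g_j)^\top w(x)\ge-2e^5|w_0|_\alpha+\beta c_0T^2>0,
\]
so $i$ is recommended. By (L2), $|w_0|_\alpha\le C\alpha\|w_0\|$. Using~\eqref{eq:u}, \eqref{eq:T}, and~\eqref{eq:var} in turn,
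\[
\|x\|\le\|x_0\|+\beta T\le\|x_0\|+\frac{C\alpha\|w_0\|}{\sqrt{\ell\gamma}}\le C\sqrt\alpha\,\Psi(2\ell).\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound in Result~\ref{res:logconcave}]\label{thm:lclow}
In a log-concave catalog, let $n\ge1$ satisfy $n\log(2n)\le cL$. With probability at least $1-1/m$, at least half of the items have $\cost_i\ge c\,n^{-3/2}\Psi(n)$.
\end{theorem}

\begin{proof}
We separate the strong controls from the weak ones. If $n<\rho$, split the singular value decomposition as $M=M'+M''$, where $M'$ keeps the terms with $\sigma_l^2>\gamma=\gamma(n)$. From $\df(\gamma)=n$ we get
\[
\operatorname{rank}M'\le2n,\qquad\|M''\|_F^2\le2n\gamma .
\]
If $n\ge\rho$, set $M'=M$ and $M''=0$. Let $E$ be the span of $v$ and the range of $M'$, of dimension $1\le h\le3n$. Let $Y_j$ be the projection of $g_j$ on $E$. Put $\eta=1/(20h)$ and $\epsilon=\eta/20$.

We next show that the catalog fills most of $E$, in the sense of probability. Call item $j$ \emph{light} if $\|Y_j\|\le10\sqrt h$ and $\|M''^\top g_j\|\le10\|M''\|_F$. By Markov's inequality this has probability at least $0.98$. Partition the ball of radius $10\sqrt h$ in $E$ into $J\le(1+40\sqrt h/\epsilon)^h$ cells of diameter at most $\epsilon$. Then $\log J\le Cn\log(2n)$. For small enough $c$, the hypothesis forces $L$ and $m$ to be large, and gives $J\le e^{L/2}/200$.

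Call a cell \emph{rich} if, with probability at least $0.02/J$, item $j$ is light and $Y_j$ lies in the cell. The union $\calC$ of the rich cells is a deterministic set with $\Prob(Y_j\in\calC)\ge0.96$. Each rich cell receives at least $4\sqrt{mN}\ge4N$ light items in expectation. By Chernoff's bound, except with probability $\sqrt m\,e^{-\sqrt m/2}$, every rich cell receives at least $N$ light items.

Call item $i$ \emph{typical} if it is light and $Y_i/(1-\eta)\in\calC$. Let $f$ be the density of $Y_i$. By log-concavity and (L3), the density of $Y_i/(1-\eta)$ at $y$ is
\[
(1-\eta)^hf((1-\eta)y)\ge(1-\eta)^hf(y)^{1-\eta}f(0)^\eta\ge(1-\eta)^he^{-h\eta}f(y)\ge0.9f(y).
\]
So the items are typical independently, each with probability at least $0.9\cdot0.96-0.02>0.84$. By Hoeffding's inequality, at least half are typical except with probability $e^{-m/5}$. The two failure probabilities sum to at most $1/m$. Assume that neither failure occurs.

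We claim that for each typical $i$ and each unit vector $u\in E$, at least $N$ light items $j$ satisfy
\begin{equation}\label{eq:ahead}
u^\top(Y_j-Y_i)\ge\epsilon .
\end{equation}
If $u^\top Y_i\ge0.1$, take the light items in the cell of $Y_i/(1-\eta)$. They satisfy $u^\top Y_j\ge(1+\eta)u^\top Y_i-\epsilon\ge u^\top Y_i+\epsilon$. If $u^\top Y_i<0.1$, note that by (L1) the halfspace $\{y:u^\top y\ge0.15\}$ has probability at least $1/e-0.15>0.04$. It therefore meets a rich cell, whose light items satisfy $u^\top Y_j\ge0.15-\epsilon\ge u^\top Y_i+\epsilon$. This proves the claim.

Now let $x$ get a typical item $i$ recommended, and put $w'=v+M'x\in E$. Choose a unit vector $u\in E$ with $w'=\|w'\|u$. The $N$ items in~\eqref{eq:ahead} all differ from $i$, so $i$ must strictly beat one of them, say $j$. Both items are light, and hence
\[
0>(g_j-g_i)^\top(w'+M''x)\ge\epsilon\|w'\|-20\|M''\|_F\|x\| .
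\]
If $n\ge\rho$, this is impossible, so $\cost_i=\infty$ as required. Otherwise it gives $\|w'\|^2\le Cn^3\gamma\|x\|^2$. Let $x'$ be the projection of $x$ on the row space of $M'$, so that $w(x')=w'$. By~\eqref{eq:var},
\[
\Psi(n)^2\le\|x'\|^2+\|w'\|^2/\gamma\le Cn^3\|x\|^2 .\qedhere
\]
\end{proof}

Result~\ref{res:logconcave} follows from Theorem~\ref{thm:lclow} and from Theorem~\ref{thm:lcup} with $\alpha=\log m$, by a union bound over the items.

\begin{proposition}[Reactions]\label{prop:react}
Suppose that $m+N$ unseen items are drawn independently from a log-concave law, independently of the user's history, and that the user's predicted rating is not constant under this law. Let the user react to the $N$ items with the highest predicted ratings. Given the history and the identities and vectors of these $N$ items, $p$ and $B$ are fixed and the other $m$ items form a log-concave catalog. If the law is Gaussian and $L\ge2$, then with probability at least $1-e^{-LN/8}$ they form a censored Gaussian catalog.
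\end{proposition}

\begin{proof}
The predicted rating is an affine function of $(q,b)$ with a continuous distribution, so there are almost surely no ties. Under the conditioning, the remaining items are independent. Each follows the original law restricted to the halfspace where the predicted rating is below that of the $N$th shown item. This restricted law is log-concave, and it is the one whose covariance is used in Result~\ref{res:logconcave}. The quantities $p$ and $B$ depend only on the history and the shown items.

The mass of the excluded halfspace is distributed as the $N$th smallest of $m+N$ independent uniform variables on $[0,1]$. It exceeds $LN/m$ only if a binomial variable with mean at least $LN\ge2N$ is less than $N$. By Chernoff's bound, this has probability at most $e^{-LN/8}$.
\end{proof}

\subsection{Examples}

\begin{example}[The gap under alignment]\label{ex:gap}
Let the $q_j$ be standard Gaussian, with no biases, and let $N\le\sqrt m$. Let $B$ have $\rho$ equal nonzero singular values, where $m\to\infty$ and $\rho/\log m\to\infty$. Let $p\ne0$ lie in the range of $B$, as it does for history edits, and let $\Pi$ be the projection on that range. With probability tending to one, $\|\Pi q_i\|\ge\sqrt\rho/2$ and $q_j^\top\Pi q_i\le\sqrt{6\log m}\,\|\Pi q_i\|$ for all $i\ne j$. Since $p+By_i=\Pi q_i$, every item is aligned.

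About half of the items have $q_i^\top p\le0$, and so $\|q_i-p\|\ge\|p\|$. The right side of~\eqref{eq:drr} is therefore at least $(\frac12-o(1))\|B^\dagger\|\|p\|$. By~\eqref{eq:diffuse}, the true difficulty is $(1+o(1))\sqrt{2L/\rho}\,\|B^\dagger\|\|p\|$.
\end{example}

\begin{example}[Star ratings]\label{ex:stars}
Let each coordinate $x_l$ range over a subset of an interval of length $\Lambda$. Assume that the interval contains $0$ and that the subset contains both endpoints. Then $S=\sup_{x\in\calA}g^\top Mx$ is nonnegative, and maximizing coordinatewise gives $\E S=\Lambda\sum_l\|M_l\|/\sqrt{2\pi}$. Suppose that $\|Mx\|\le\epsilon\|v\|$ on $\calA$, with $\epsilon\le1/2$. Then $\|w(x)\|/\|v\|$ lies in $[1-\epsilon,1+\epsilon]$, so
\[
\frac{\E S}{(1+\epsilon)\|v\|}-2\le\omega(\calA)\le\frac{\E S}{(1-\epsilon)\|v\|}+2 .
\]
As $\epsilon\to0$ and $L\to\infty$, Result~\ref{res:width} places the transition at $\E S=(1+o(1))\kappa\|v\|$, which is~\eqref{eq:stars}.
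\end{example}

\begin{example}[Sharpness for log-concave laws]\label{ex:sharp}
Take $N=1$, $B=I_d$, and $p=0$, with $m\to\infty$ and $d/\log m\to\infty$. Let the factors be standard Gaussian and the biases be independent standard exponentials. With probability tending to one, the largest bias is at least $0.9\log m$, most biases are at most $0.1\log m$, and all distances $\|q_i-q_j\|$ are at most $2\sqrt d$. Most items then cost at least $0.4\log m/\sqrt d$, while $\Psi(C\log m)=O(\sqrt{\log m/d})$. So the factor $\sqrt{\log m}$ in Result~\ref{res:logconcave} is needed.

Next take $N=1$, $B=I_d$, $p\ne0$, and no biases, with factors uniform on $\ball^d$ and $d=\lceil3L/\log L\rceil$. For this law, the convex hull of $m$ points has vanishing expected measure when $\log m\le(\frac12-\epsilon)d\log d$~\cite{bonnet}. Most items are therefore vertices of the hull and have finite cost, although $\Psi(d)=\infty$. So the lower bound cannot extend beyond $n$ of order $L/\log L$.
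\end{example}

\end{document}
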